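\documentclass[11pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wt}{\widetilde}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[Negative discounting and Birkhoff attractors]{Stable control problems with negative discounting and Birkhoff attractors on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a negative discount rate, the state--costate equation of an optimal control problem contracts volume, and one can try to reach one of its attractors by choosing only the initial costate. We ask for which attractors this is possible from every state. We consider control-affine systems on a closed manifold, with a cost that is quadratic in the control and an arbitrary smooth function of the state. We assume that the state--costate flow is complete and that nearby states can be joined by continuously chosen controls, with contractible loops on the diagonal. These assumptions hold for all fully actuated systems and for some underactuated ones. We prove that any open set meeting the Birkhoff attractor of Arnaud, Humili\`ere and Viterbo is reached by an extremal from every state, at every sufficiently large time. Hence an attractor that meets the Birkhoff attractor captures an open set of costates over every state, and a stable fixed point on it is reached in every homotopy class. A fully actuated example on the two-torus shows that other stable fixed points can be unreachable from most states.
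\end{abstract}

\maketitle

\section{Problems and main theorems}

In a discounted optimal control problem, the state and the costate obey a modified Hamiltonian system, whose global stability has been studied since Brock and Scheinkman \cite{BS}. With a positive discount rate this system expands volume. It has no attractor, and the initial costate must be chosen exactly.

Nakamura \cite{Nak} proposed to reverse the sign of the discount, motivated by the switching of neuron models between firing and rest \cite{FP}. A stable fixed point of the plant then becomes a sink of the state--costate system if the rate is large enough, and the costate generates a control that dies out. He asked which states lie under the basin of this sink, and what the basin looks like. For a planar plant and the minimum energy cost, his Theorem A states that the basin contains points over a limit cycle surrounding the fixed point. A related question arises in optimization, where Attouch, Goudou and Redont \cite{AGR} explore the local minima of a function by following a ball with friction. We formulate a problem that covers both equations.

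Let $M$ be a closed connected manifold. Let $F,g_1,\dots,g_m$ be smooth vector fields on $M$, let $\ell$ be a smooth function, and let $\rho>0$. Consider the control system and the cost
\begin{equation}\label{sys}
\dot z=F(z)+\sum_{i=1}^m u_i g_i(z),\qquad \int e^{\rho t}\Big(\tfrac12|u|^2+\ell(z)\Big)dt .
\end{equation}
Write $g^Tq=(\langle q,g_i(z)\rangle)_{i=1}^m$. The extremals have $u=g^Tq$ and solve
$$
(\ast)\ \ \begin{cases}\dot z=\partial_qH\\ \dot q=-\partial_zH-\rho q\end{cases}
\qquad\text{with}\qquad H(z,q)=\langle q,F(z)\rangle+\tfrac12|g^Tq|^2-\ell(z)
$$
on $T^*M$. Let $\Phi^t$ denote the flow. For $\ell=0$ and coordinate vector fields $g_i$, this is the equation of \cite{Nak}. If $F=0$ and the $g_i$ span $TM$, it describes a particle with friction $\rho$ in the potential $-\ell$. By an attractor we mean an asymptotically stable compact invariant set.

\begin{problem}\label{prob}
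Let $\Gamma$ be an attractor of $(\ast)$ with basin $U$. For which $\Gamma$ is the set of successful costates $U(z_0):=U\cap T^*_{z_0}M$ nonempty for every state $z_0$? What can be said about its components?
\end{problem}

Controllability of \eqref{sys} does not settle this, because we may choose only $\dim M$ numbers and not a control function. Our answer involves the \emph{Birkhoff attractor} $\B\subset T^*M$, which Arnaud, Humili\`ere and Viterbo \cite{AHV} defined in all dimensions. It is a closed invariant set that meets every fibre. Despite its name, it need not be an attractor in the above sense.

The definition of $\B$ and the assumptions (A1) and (A2) are given in Section \ref{notation}. Both assumptions hold for arbitrary $F$, $\ell$ and $\rho$ when the $g_i$ span $TM$. Underactuated cases are treated in Section \ref{application}. Let $\wt M$ be the universal cover of $M$.

\begin{maintheorem}\label{A}
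Assume {\rm(A1)} and {\rm(A2)}. If an open set $O\subset T^*M$ meets $\B$, then there is $T>0$ such that
$$
\Phi^t(T^*_{z_0}M)\cap O\neq\emptyset\qquad\text{for all } z_0\in M \text{ and all } t\ge T .
$$
More generally, let $\wt O\subset T^*\wt M$ be an open set whose image in $T^*M$ meets $\B$, and let $K\subset\wt M$ be compact. Then there are $T,\delta>0$ with the following property. For all $z_0\in K$, all $t\ge T$ and all smooth $\ell'$ on $M$ with $\max|\ell'-\ell|<\delta$, the lift of $(\ast)$ with cost $\ell'$ has a solution that starts in $T^*_{z_0}\wt M$ and lies in $\wt O$ at time $t$.
\end{maintheorem}

No bound on the derivatives of $\ell'-\ell$ is required, so the two flows may be very different. Theorem \ref{A} gives the following answer to Problem \ref{prob}. When the $g_i$ span $TM$, the flow has a compact global attractor, which we denote by $\A$.

\begin{maintheorem}\label{B}
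Assume {\rm(A1)} and {\rm(A2)}, and let $\Gamma$ be an attractor of $(\ast)$ with basin $U$.
\begin{itemize}
\item[(i)] If $\Gamma$ meets $\B$, then $U(z_0)$ is a nonempty open set for every $z_0\in M$.
\item[(ii)] If $\Gamma$ is a fixed point $(z_*,q_*)\in\B$, then every homotopy class of paths from $z_0$ to $z_*$ is realized by a nonempty open set of costates in $U(z_0)$. Thus $U(z_0)$ has at least $\#\pi_1(M)$ components.
\item[(iii)] Suppose that the $g_i$ span $TM$. If a nonzero class in $H^*(M;\Z/2)$ vanishes in the \v Cech cohomology of $\A\setminus U$, then $\Gamma$ meets $\B$.
\end{itemize}
\end{maintheorem}

The condition in (iii) is purely topological and refers only to bounded orbits. The next theorem shows that some condition on $\Gamma$ is needed, even with full actuation.

\begin{maintheorem}\label{C}
On $M=(\R/2\pi\Z)^2$, let $F=0$, $g_1=\sqrt{2-\cos y}\,\partial_x$ and $g_2=\partial_y$. For every $\rho>0$ and $\kappa\in(0,1)$, there is a smooth $\ell$ such that $(\ast)$ has an exponentially stable fixed point with $q_*=0$ whose basin lies over the strip $\{1-\cos y<\kappa\}$.
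\end{maintheorem}

Earlier variational work on $(\ast)$ concerns mainly minimizers. Agrachev \cite{Agr} obtains smooth invariant graphs under curvature conditions, and Mar\`o and Sorrentino \cite{MS} develop the Aubry--Mather theory; see also the survey \cite{Arn}. For Tonelli Hamiltonians, the graph of the differential of the value function lies in $\B$ \cite{AHV}. When $\ell=0$, the set $\B$ is the zero section, and Theorem \ref{B}(i) can also be obtained by minimization. For general $\ell$, however, $\B$ can contain sinks to which no minimizer tends (Appendix \ref{appB}).

It is known that the images of a \emph{closed} exact Lagrangian submanifold accumulate on $\B$ \cite{AHV}. A fibre is noncompact and contractible, and that result does not apply to it. Our proof uses min--max values of the action over the infinite past. With negative discounting the remote past is almost free of charge, so a whole disc of trajectories can be made to start at one prescribed state. Two known results suggested the argument, although it uses neither. One is Abouzaid's theorem that a cotangent fibre generates the wrapped Fukaya category \cite{Abo}. The other is the description of $\gamma$-supports as microsupports in \cite{AGHIV}.

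We do not claim a converse to Theorem \ref{B}(i). Also, our state space is compact, so the planar Bonhoeffer--van der Pol model of \cite{Nak} is not covered.

\subsection{Notations and assumptions}\label{notation}

Fix a Riemannian metric on $M$, and let $\pi$ denote the projection of a cotangent bundle. Our assumptions are the following.
\begin{itemize}
\item[(A1)] Every solution of $(\ast)$ exists for all $t\in\R$.
\item[(A2)] There are $\tau,r>0$ and a continuous map $v$ from $\{(y,y')\in M^2: d(y,y')\le r\}$ to $L^2([0,\tau];\R^m)$ such that $v(y,y')$ steers $y$ to $y'$ in time $\tau$. The loops obtained for $y=y'$ are contractible.
\end{itemize}

We next recall min--max values. Let $\HH$ be a Hilbert space, possibly zero, and let $X=M\times\HH\times\R^d$. Consider continuous functions on $X$ which, in suitable linear coordinates $\eta=(\eta_+,\eta_-)$, have the form
$$
f(z,u,\eta)=\tfrac12\|u\|^2+\tfrac12|\eta_+|^2-\tfrac12|\eta_-|^2+b(z,u,\eta)
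$$
with $b$ and $\partial_\eta b$ bounded. Put $f^a=\{f<a\}$ and $N=\{|\eta_-|>R\}$, where $R>\sup|\partial_\eta b|$. In $N$ the function $f$ decreases to $-\infty$ along the rays in $\eta_-$. Hence each inclusion $f^a\cap N\subset N$ is a weak homotopy equivalence. Moreover, $f^a\subset N$ for very negative $a$.

Homology is taken with coefficients in $\Z/2$. Up to a shift of degree, $H_*(X,N)=H_*(M)$. For $0\ne\alpha\in H_*(M)$, the usual min--max value is
$$
c_\alpha(f)=\inf\{a:\ \alpha \text{ is in the image of } H_*(f^a,f^a\cap N)\to H_*(X,N)\}.
$$
It does not depend on $R$. For functions with a common quadratic part it has these properties.
\begin{itemize}
\item[(c1)] If $f\le f'+\varepsilon$, then $c_\alpha(f)\le c_\alpha(f')+\varepsilon$.
\item[(c2)] The value $c_\alpha$ is continuous along a family that has common bounds for $b$ and $\partial_\eta b$ and is continuous in the parameter uniformly on bounded sets. Indeed, by excision only the bounded sets $f^a\cap\{|\eta_-|<R+1\}$ matter.
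\item[(c3)] If $f$ is $C^1$ and satisfies the Palais--Smale condition, then $c_\alpha(f)$ is a critical value.
\item[(c4)] If $f_1\le f_0$ and all inclusions $f_0^a\subset f_1^a$ are weak homotopy equivalences, then $c_\alpha(f_0)=c_\alpha(f_1)$, by the five lemma.
\end{itemize}

A \emph{generating function} of a Lagrangian submanifold $L\subset T^*M$ is a smooth function $G$ on $M\times\R^d$ with two properties. First, it differs from a nondegenerate quadratic form in $\eta$ by a function that is bounded with all its derivatives. Second, $0$ is a regular value of $\partial_\eta G$, and $i_G(z,\eta)=(z,\partial_zG)$ maps $\Sigma_G=\{\partial_\eta G=0\}$ diffeomorphically onto $L$.

We use Sikorav's theorem \cite{Sik,Bru,The} in the following form. The images of the zero section under a compactly supported Hamiltonian isotopy, parametrized by a compact interval, have a smooth family of generating functions $G_\lambda$. They have a common quadratic part $Q$, with $G_0=Q$, and the bounds are uniform and include the derivatives in $\lambda$. If two such images $L,L'$ are generated by $G(z,\xi)$ and $\Psi(z,\eta)$, then
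$$
\gamma(L,L')=c_{[M]}(G-\Psi)-c_{[pt]}(G-\Psi)
$$
is independent of the choices and defines Viterbo's metric \cite{Vit92,The}.

Let $L_t$ be the image of the zero section under $\Phi^t$. This is a Hamiltonian isotopy (Appendix \ref{appA}). As $t\to\infty$ it converges in the completion for $\gamma$, and $\B$ is by definition the $\gamma$-support of the limit \cite{AHV,Vit22}. Explicitly, \emph{a point lies outside $\B$ if and only if it has a neighborhood $O$ such that}
\begin{equation}\label{defB}
\lim_{t\to\infty}\gamma(L_t,h(L_t))=0
\end{equation}
\emph{for the time-one map $h$ of every Hamiltonian with compact support in $O$.} The proof of Theorem \ref{A} uses only this definition. Elsewhere we use two facts from \cite{AHV,Vit22}.
\begin{itemize}
\item[(B1)] $\B$ is closed and invariant, and it meets every fibre. If the zero section is invariant, then $\B$ is the zero section.
\item[(B2)] If the $L_t$, $t\ge0$, stay in a compact set, then $\B$ is compact and $H^*(M)\to\check H^*(\B)$ is injective.
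\end{itemize}

\section{Proof of Theorem A}

From now on $\HH=L^2((-\infty,0],e^{\rho s}ds;\R^m)$. For $(z,u)\in M\times\HH$, let $\zeta$ be the solution of \eqref{sys} on $(-\infty,0]$ with $\zeta(0)=z$. Define
$$
S_t(z,u)=\tfrac12\|u\|^2+\int_{-t}^0e^{\rho s}\ell(\zeta(s))\,ds,\qquad S=\lim_{t\to\infty}S_t .
$$
The function $S$ is continuous, since
\begin{equation}\label{tail}
|S-S_t|\le\varepsilon_t:=e^{-\rho t}\max|\ell|/\rho .
\end{equation}
It need not be differentiable. We prepare three lemmas and a proposition. The first lemma expresses the min--max values of $L_t$ through the action.

\begin{lemma}\label{ident}
For each $t>0$, the Lagrangian $L_t$ has a generating function $G(z,\xi)$, with quadratic part $Q(\xi)$, such that
$$
c_\alpha(G-\Psi)=c_\alpha(S_t+Q-\Psi)
$$
for every generating function $\Psi(z,\eta)$ and every $\alpha\neq0$.
\end{lemma}

\begin{proof}
Take a family $G_\lambda$ generating $L_\lambda$, $0\le\lambda\le t$, with $G_0=Q$. Let $a_\lambda:L_\lambda\to\R$ be the action of the orbit coming from the zero section, as in Appendix \ref{appA}. It is a primitive of the Liouville form. After adding a function of $\lambda$, we may therefore assume that $G_\lambda=a_\lambda\circ i_{G_\lambda}$ on $\Sigma_{G_\lambda}$. With $T=t-\lambda$, put
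$$
f_\lambda(z,u,\xi,\eta)=S_T(z,u)+e^{-\rho T}G_\lambda\big(\zeta(-T),e^{\rho T/2}\xi\big)-\Psi(z,\eta).
$$
Then $f_0=S_t+Q-\Psi$ and $f_t=\frac12\|u\|^2+G_t-\Psi$. The sublevel sets of $f_t$ retract onto $\{u=0\}$, so $c_\alpha(f_t)=c_\alpha(G_t-\Psi)$.

The curves $\zeta$ are equicontinuous on $[-t,0]$ for bounded $u$. By (c2), the value $c_\alpha(f_\lambda)$ is continuous in $\lambda$. By Lemma \ref{PS}, $f_\lambda$ satisfies the Palais--Smale condition, and its critical points are the orbits of duration $T$ from $L_\lambda$ to the Lagrangian $L'$ generated by $\Psi$.

If such an orbit ends at $w\in L_t\cap L'$, its critical value is $a_t(w)-\Psi(i_\Psi^{-1}(w))$. These numbers do not depend on $\lambda$. They are the critical values of the smooth function $G_t-\Psi$, so they form a null set by Sard's theorem. By (c3), $c_\alpha(f_\lambda)$ is constant. Take $G=G_t$.
\end{proof}

The second lemma is the only place where (A2) is used. Its constant does not depend on the disc.

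\begin{lemma}\label{steer}
There is $C_0>0$ with the following property. Let $y:D^j\to\wt M$ be a continuous map of a closed disc, and let $K'\subset\wt M$ be compact. For all large $T$ and all $z_0\in K'$, there is a continuous family $u_\omega\in L^2([-T,0];\R^m)$, $\omega\in D^j$, that steers $z_0$ to $y(\omega)$ and satisfies
$$
\tfrac12\int_{-T}^0e^{\rho s}|u_\omega|^2ds\le C_0 .
$$
\end{lemma}

\begin{proof}
Decrease $r$ below the injectivity radius. Since the loops in (A2) are contractible, $v$ also joins any two points of $\wt M$ at distance at most $r$.

Write $T=p\tau+\tau'$ with $p$ an integer and $0\le\tau'<\tau$. Use $u=0$ for the time $\tau'$. This brings $z_0$ to a point $z_0'$ in a compact set that depends only on $K'$. Join $z_0'$ to $y(0)$ by a shortest path, and then use the homotopy $y(\lambda\omega)$, $0\le\lambda\le1$. If $p$ exceeds a number depending only on $y$ and $K'$, this gives continuous maps $y_0\equiv z_0',y_1,\dots,y_p=y$ with $d(y_i,y_{i+1})\le r$.

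Concatenate the controls $v(y_i(\omega),y_{i+1}(\omega))$. The cost is at most $\frac12\max\|v\|_{L^2}^2\sum_{i\ge0}e^{-\rho\tau i}$.
\end{proof}

\begin{lemma}\label{deform}
Let $f_1\le f_0$ be $C^1$ functions on a Hilbert space, with $f_0-f_1$ bounded, and let $a\in\R$. Let $\mathcal C$ be the closure of $\{f_1<a\le f_0\}$. Suppose that for some $\beta>0$,
$$
\|(1-\lambda)\nabla f_0+\lambda\nabla f_1\|\ge\beta\qquad\text{on }\mathcal C\text{ for all }\lambda\in[0,1].
$$
Then there is a flow that preserves $f_0^a$ and $f_1^a$ in forward time and carries $f_1^a$ into $f_0^a$ in finite time.
\end{lemma}

\begin{proof}
At a point of $\mathcal C$, normalize the element of least norm in the segment $[\nabla f_0,\nabla f_1]$. Both functions have derivative at least $\beta$ in this direction. A partition of unity gives a locally Lipschitz vector field $V$ with $\|V\|\le1$, such that $df_i(V)\ge0$ everywhere and $df_i(V)\ge\beta/2$ on $\mathcal C$, for $i=0,1$.

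Follow $-V$. An orbit starting in $f_1^a$ stays in $\mathcal C$ until it enters $f_0^a$. This takes a time of at most $2\sup(f_0-f_1)/\beta$.
\end{proof}

Suppose now that the second conclusion of Theorem \ref{A} fails for $\wt O$ and $K$. This means the following.
\begin{itemize}
\item[(N)] There are $t_k\to\infty$, points $z_k\in K$ and smooth functions $\ell_k\to\ell$ (uniformly) such that no solution for the cost $\ell_k$ goes from $T^*_{z_k}\wt M$ to $\wt O$ in time $t_k$.
\end{itemize}
Property (N) persists when $\wt O$ is made smaller. Choose $r_0>0$ such that distinct lifts of a point of $M$ are more than $2r_0$ apart. We may assume that $\pi(\wt O)$ has diameter less than $r_0$, and that the image $O$ of $\wt O$ in $T^*M$ still meets $\B$.

\begin{proposition}\label{key}
Assume {\rm(N)}. Let $\Psi$ be a generating function. Let $\chi:M\times\R^d\to[0,1]$ be smooth, with $d\chi$ compactly supported and $i_\Psi(\Sigma_\Psi\cap\supp\chi)\subset O$. Then there is $\theta>0$ such that
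$$
c_\alpha(S-\Psi+\theta\chi)=c_\alpha(S-\Psi-\theta\chi)\qquad\text{for all }\alpha\ne0 .
$$
\end{proposition}

\begin{proof}
We lift all functions to $\wt X=\wt M\times\HH\times\R^d$.

\emph{Step 1: the choice of $\theta$.} Lift a fine finite partition of unity from $M$ and separate the sheets. This gives a locally finite partition of unity $\{\phi_\nu\}$ on $\wt M$ whose supports have diameter less than $r_0$, with $\sum|d\phi_\nu|$ bounded. Each support meets at most one translate of $\pi(\wt O)$ by a deck transformation.

Consider all functions $\mu=-1+2\sum\lambda_\nu\phi_\nu$ with $\lambda_\nu\in[0,1]$. They satisfy $|\mu|\le1$ and have uniformly bounded differentials. Put
$$
\Psi_\mu=\Psi+\theta\mu\chi,\qquad f_\mu=S-\Psi_\mu .
$$
For small $\theta$ and all such $\mu$,
\begin{equation}\label{near}
(z,\eta)\in\supp\chi\ \text{ and }\ \partial_\eta\Psi_\mu(z,\eta)=0\quad\Longrightarrow\quad (z,\partial_z\Psi_\mu)\text{ projects into }O .
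\end{equation}
Otherwise, take counterexamples with $\theta\to0$. Their $\eta$ are bounded, so their projections accumulate at a point of $\Sigma_\Psi\cap\supp\chi$ whose image under $i_\Psi$ is outside $O$. This contradicts the hypothesis. Fix $\theta$ such that \eqref{near} holds.

\emph{Step 2: changing one coefficient.} Let $\mu_1$ be obtained from $\mu_0$ by raising one coefficient $\lambda_\nu$ from $0$ to $1$. Write $f_i=f_{\mu_i}$, so that $f_1\le f_0$. We claim that $f_0^a\subset f_1^a$ is a weak homotopy equivalence for every $a$. It suffices to deform every map
$$
\omega\mapsto(z_\omega,u_\omega,\eta_\omega),\qquad (D^j,\partial D^j)\to(f_1^a,f_0^a),\qquad j\ge0,
$$
into $f_0^a$ through maps of pairs. By compactness, there is $\delta>0$ such that $f_1<a-3\delta$ on the disc and $f_0<a-3\delta$ on its boundary.

Let $\sigma$ be a deck transformation such that $\supp\phi_\nu$ meets no translate of $\pi(\wt O)$ other than $\sigma\pi(\wt O)$. Choose $T$ with $C_0e^{-\rho T}+2\varepsilon_T<\delta$. Let $\zeta_\omega$ be the trajectory of $(z_\omega,u_\omega)$. Apply Lemma \ref{steer} to the disc $\omega\mapsto\zeta_\omega(-T)$ and the set $\sigma K$. For large $k$, we obtain a continuous family of controls $u'_\omega$ such that
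\begin{itemize}
\item $u'_\omega=u_\omega$ on $[-T,0]$, and $u'_\omega=0$ on $(-\infty,-t_k)$;
\item on $[-t_k,-T]$, the control $u'_\omega$ steers $\sigma z_k$ to $\zeta_\omega(-T)$, with $\frac12\int_{-t_k}^{-T}e^{\rho s}|u'_\omega|^2ds\le C_0e^{-\rho T}$.
\end{itemize}
Fix such a $k$, large enough that also $\max|\ell_k-\ell|<\rho\delta$.

Move $u_\omega$ linearly to $u'_\omega$, keeping $z_\omega$ and $\eta_\omega$ fixed. The trajectory does not change on $[-T,0]$. By convexity of the squared norm, $S$ increases by at most $C_0e^{-\rho T}+2\varepsilon_T<\delta$. This is therefore a homotopy of maps of pairs. The new disc lies in
$$
Y=\{(z,u,\eta)\in\wt X:\ u=0\text{ on }(-\infty,-t_k),\ \zeta(-t_k)=\sigma z_k\}.
$$
By solving \eqref{sys} forward, we identify $Y$ with the Hilbert space $L^2([-t_k,0];\R^m)\times\R^d$.

Let $\bar f_i$ be the restriction to $Y$ of the function $f_i$ formed with $\ell_k$ in place of $\ell$. Then $|\bar f_i-f_i|<\delta$, so the new disc maps into the pair $(\bar f_1^{\,a-\delta},\bar f_0^{\,a-\delta})$. On $Y$ the trajectory before time $-t_k$ is fixed. Hence, up to a constant,
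$$
\bar f_i=\int_{-t_k}^0e^{\rho s}\big(\tfrac12|u|^2+\ell_k(\zeta)\big)ds-\Psi_{\mu_i}(\zeta(0),\eta).
$$

We check the hypothesis of Lemma \ref{deform} for $\bar f_0,\bar f_1$ at the level $a-\delta$. If it failed, Lemma \ref{PS} would give a critical point of some $(1-\lambda)\bar f_0+\lambda\bar f_1$ in $\mathcal C$. At this point $z=\zeta(0)\in\supp\phi_\nu$ and $(z,\eta)\in\supp\chi$. Put $\mu=(1-\lambda)\mu_0+\lambda\mu_1$. The critical point satisfies $\partial_\eta\Psi_\mu=0$. It is also a solution for the cost $\ell_k$ that goes from $T^*_{\sigma z_k}\wt M$ to $(z,\partial_z\Psi_\mu)$ in time $t_k$. By \eqref{near} and the choice of $\sigma$, its endpoint lies in $\sigma\wt O$. Applying $\sigma^{-1}$ contradicts (N).

Thus Lemma \ref{deform} moves the disc into $\bar f_0^{\,a-\delta}\subset f_0^a$. During this deformation the disc stays in $\bar f_1^{\,a-\delta}\subset f_1^a$ and its boundary stays in $f_0^a$. The claim follows.

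\emph{Step 3: conclusion.} Write $f_\pm=S-\Psi\mp\theta\chi$, and take a map $(D^j,\partial D^j)\to(f_+^a,f_-^a)$ in $X$. Lift it to $\wt X$. Let $\mu$ have $\lambda_\nu=1$ for the finitely many $\nu$ such that the lifted disc has a point over $\supp\phi_\nu$, and $\lambda_\nu=0$ otherwise. The lifted disc lies in $f_\mu^a$.

By finitely many applications of Step 2, the inclusion $f_-^a\subset f_\mu^a$ is a weak homotopy equivalence. So the lifted disc can be deformed into $f_-^a$ within $f_\mu^a\subset f_+^a$, relative to its boundary. Projecting to $X$, we see that $f_-^a\subset f_+^a$ is a weak homotopy equivalence there. Now apply (c4).
\end{proof}

\subsection*{Proof of Theorem \ref{A}}

The first assertion follows from the second, by taking a compact set $K$ that projects onto $M$. Assume (N). We shall prove \eqref{defB} for $O$, which contradicts $O\cap\B\ne\emptyset$.

Let $h^\lambda$, $0\le\lambda\le1$, be generated by a Hamiltonian $k_\lambda$ with compact support in $O$. Fix $t$, and take $G$ and $Q$ from Lemma \ref{ident}. Let $\Psi^\lambda$ be a smooth family of generating functions of $h^\lambda(L_t)$. After adding a function of $\lambda$, we may assume the Hamilton--Jacobi equation
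\begin{equation}\label{HJ}
\partial_\lambda\Psi^\lambda=-k_\lambda\circ i_{\Psi^\lambda}\qquad\text{on }\Sigma_{\Psi^\lambda}.
\end{equation}
Indeed, $\Psi^\lambda$ defines a primitive of the Liouville form on $h^\lambda(L_t)$. Another primitive is obtained by adding $\int(q\,dz-k_\lambda\,d\lambda)$ along the orbits of $h^\lambda$ to the initial one. The two differ by a function of $\lambda$, and differentiation along the orbits gives \eqref{HJ}.

The functions $\hat\Psi^\lambda(z,\xi,\eta)=\Psi^\lambda(z,\eta)-Q(\xi)$ generate the same Lagrangians and also satisfy \eqref{HJ}. We show that
$$
c(\lambda):=c_\alpha(S-\hat\Psi^\lambda)
$$
is constant. Fix $\lambda$ and $\varepsilon>0$, and put $D=\partial_\lambda\hat\Psi^\lambda$. Let $Z$ be the compact set of points of $\Sigma_{\hat\Psi^\lambda}$ whose image lies outside $O$. By \eqref{HJ}, $D=0$ on $Z$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes near $Z$ and equals $1$ outside a compact subset of $\{|D|<\varepsilon\}$. Then
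$$
|\hat\Psi^{\lambda+s}-\hat\Psi^\lambda|\le|s|\,\chi\sup|D|+\varepsilon|s|+Cs^2 .
$$
Proposition \ref{key} applies to $\hat\Psi^\lambda$ and $\chi$. Together with (c1), it gives
$$
|c(\lambda+s)-c(\lambda)|\le\varepsilon|s|+Cs^2\qquad\text{whenever } |s|\sup|D|\le\theta .
$$
Since $\varepsilon$ is arbitrary, $c'(\lambda)=0$ for every $\lambda$.

By Lemma \ref{ident} and \eqref{tail}, we have $|c_\alpha(G-\Psi^\lambda)-c(\lambda)|\le\varepsilon_t$. Hence
$$
|c_\alpha(G-\Psi^1)-c_\alpha(G-\Psi^0)|\le2\varepsilon_t .
$$
Taking $\alpha=[M]$ and $\alpha=[pt]$, we obtain
$$
\gamma(L_t,h^1(L_t))\le\gamma(L_t,L_t)+4\varepsilon_t=4\varepsilon_t .
$$
This tends to $0$ as $t\to\infty$, which is \eqref{defB}.\qed

\section{Proof of Theorem B}

For (i), apply Theorem \ref{A} to the open set $O=U$, which is invariant.

For (ii), fix a lift of $z_0$. The homotopy classes of paths from $z_0$ to $z_*$ correspond to the lifts of $(z_*,q_*)$. These lifts are stable fixed points of the lifted flow. Their basins are open and pairwise disjoint, and their union is the preimage of $U$. By the second part of Theorem \ref{A}, each basin meets the fibre over the chosen lift of $z_0$. So $U(z_0)$ is a disjoint union of nonempty open sets, one for each class.

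For (iii), note that along $(\ast)$
\begin{equation}\label{energy}
\dot H=-\rho\big(H+\tfrac12|g^Tq|^2+\ell\big).
\end{equation}
When the $g_i$ span $TM$, the function $H$ is proper and bounded below. By \eqref{energy}, the flow has a compact global attractor $\A$, and the $L_t$ stay in a compact set for $t\ge0$. A point outside $\A$ has a neighborhood that misses $L_t$ for all large $t$. Hence $\B\subset\A$ by \eqref{defB}.

If $\B$ missed $U$, the given class would vanish on $\B\subset\A\setminus U$, contrary to (B2). Therefore $\B$ meets $U$. Being closed and invariant, it also meets $\Gamma$.\qed

\section{Proof of Theorem C}

The idea is to dig a tiny well on a slope. In reversed time, the orbits leaving the well roll down the slope and are then guided by a stable closed geodesic.

By rescaling $t$, $q$ and $\ell$, we may assume that $\rho=1$. Let $\varphi$ be a smooth function supported in the unit disc, with $\varphi(x,y)=-x+x^2+y^2$ near $0$. For small $\varepsilon>0$, put
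$$
-\ell=V=\sin x+\varepsilon\varphi(x/\varepsilon,y/\varepsilon),\qquad A(y)=2-\cos y .
$$
We have $|\nabla V|\le K_0:=1+\max|\nabla\varphi|$. The origin is a nondegenerate local minimum of $V$, so it gives an exponentially stable fixed point with $q=0$. In reversed time, with $p=-q$, the system $(\ast)$ reads
\begin{equation}\label{rev}
x'=Ap_1,\qquad y'=p_2,\qquad p_1'=p_1-V_x,\qquad p_2'=p_2-\tfrac12A_y\,p_1^2-V_y .
\end{equation}

\begin{lemma}\label{tube}
Let $P=16K_0/\kappa$ and $I=(p_2/p_1)^2+1-\cos y$. If a solution of \eqref{rev} has $|p_1|>P$ and $I<\kappa/2$ at some time, then $I<\kappa$ at all later times.
\end{lemma}

\begin{proof}
From that time on, $|p_1|'\ge|p_1|/2$, and so $\int dt/|p_1|\le2/P$. With $R=p_2/p_1$, a direct calculation gives $I'=2R(RV_x-V_y)/p_1$. As long as $I\le1$, we have $|I'|\le4K_0/|p_1|$. Thus $I$ changes by at most $8K_0/P=\kappa/2$.
\end{proof}

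Consider first \eqref{rev} with $V=\sin x$, and the solution that starts at rest at the origin. It has $y\equiv0$ and $x''=x'-\cos x$, so it moves monotonically to $x=-\pi/2$. The energy $p_1^2/2+\sin x$ increases from $0$, hence $p_1\le-\sqrt2$ at that point. Afterwards $p_1'\le p_1+1$, and $p_1\to-\infty$. Fix $T$ with $|p_1(T)|>P$.

By Gronwall's inequality, there is $\delta>0$ with the following property. Suppose that a solution starts within $2\delta$ of the same rest point and is subject to an additional force of $L^1(0,T)$ norm at most $\delta$. Then it stays in $\{1-\cos y<\kappa\}$ up to time $T$, and at time $T$ it satisfies the hypothesis of Lemma \ref{tube}.

Now restore the well, with $\varepsilon<\delta$. Let $\Delta$ be the closed disc of radius $\varepsilon$ about the origin, and let $W=\{z\in\Delta,\ |p|\le\delta\}$. Every point of the basin is reached, at some time $t_1\ge0$, by a solution of \eqref{rev} that starts in $W$. Shift time so that $0$ is its last time in $W$ up to $t_1$. During $(0,t_1]$, the solution visits $\Delta$ only with speed $|z'|\ge|p|>\delta$.

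The energy $E=\frac12(Ap_1^2+p_2^2)+V$ satisfies $E'=2(E-V)$. So on $[0,\min(T,t_1)]$, the velocity and the acceleration are bounded independently of $\varepsilon$ and of the solution. Divide this interval into a bounded number of pieces, on each of which $z'$ varies by less than $\delta/2$ and $z$ by less than $1$.

On a piece that contains a visit to $\Delta$, one component of the velocity exceeds $\delta/2$ throughout. The time spent in $\Delta$ during that piece is then at most $4\varepsilon/\delta$. The force due to the well is bounded by $K_0$ and vanishes outside $\Delta$. Its $L^1$ norm is therefore $O(\varepsilon)$, and it is less than $\delta$ for small $\varepsilon$. By the choice of $\delta$ and Lemma \ref{tube}, we conclude that $1-\cos y(t_1)<\kappa$.\qed

\section{Application to underactuated systems}\label{application}

We verify the assumptions in three cases. The constructions use familiar devices: retraced loops, as in Coron's return method \cite{Cor}, and convex combinations of drifts.

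\begin{proposition}\label{cases}
Assumptions {\rm(A1)} and {\rm(A2)} hold, for all $\ell$ and $\rho$, in each of the following cases.
\begin{itemize}
\item[(a)] The $g_i$ span $TM$.
\item[(b)] The $g_i$ and their iterated brackets span $TM$, and $F=0$.
\item[(c)] $M=\T^m\times\T^{n-m}$, the system is $\dot x=F_1(x,y)+u$, $\dot y=F_2(x,y)$, and for each $y$ the origin is interior to the convex hull of $\{F_2(x,y):x\in\T^m\}$.
\end{itemize}
\end{proposition}

\begin{proof}
In cases (a) and (b), \eqref{energy} gives $|\dot H|\le C(1+|H|)$. Hence $u=g^Tq$ is bounded on bounded time intervals. The equation for $q$ is then affine with bounded coefficients, and (A1) follows. In case (c) the equation for $q$ has this form from the start.

For (A2) in cases (a) and (b), let $\psi$ range over finite compositions of flows of the $g_i$. By the orbit theorem \cite{Sus}, the fields $\psi_*g_i$ span $TM$. By compactness, finitely many of them, say $(\psi_j)_*g_{i_j}$, already do so. The composition of the maps $\psi_j\circ e^{\lambda_jg_{i_j}}\circ\psi_j^{-1}$ is the time-one map of the driftless system, for a piecewise constant control $u^\lambda$ that is affine in $\lambda$.

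Let $P(\tau,y,\lambda)$ be the endpoint, starting from $y$, for the control $u^\lambda$ and the drift $\tau F$. It is smooth, $P(0,y,0)=y$, and $\partial_\lambda P(0,y,0)$ is onto. Restrict $\lambda$ to the orthogonal complement of the kernel. The implicit function theorem solves $P(\tau,y,\lambda)=y'$ for small $\tau$ and $y'$ near $y$. Fix a small $\tau>0$, and let $v(y,y')=\tau^{-1}u^\lambda(\cdot/\tau)$. As $\tau\to0$, the loops deform into a path that retraces itself, so they are contractible.

In case (c), compactness gives $b_1,\dots,b_p\in\R^m$ such that, for every $z=(x,y)$, the origin is interior to the convex hull of the vectors $F_2(x+b_j,y)$. A partition of unity gives smooth weights $\lambda_j(z)>0$ with
$$
\sum\lambda_j=1,\qquad \sum\lambda_jF_2(x+b_j,y)=0 .
$$
Let $x'$ be near $x$. Move the first variable linearly through $x,x+b_1,\dots,x+b_p,x'$, taking time $\tau^2$ for each move. Pause at $x+b_j$ for the time $\tau(\lambda_j(z)+\mu_j)$, where $\mu$ is small and $\sum\mu_j=0$. The total duration is independent of $z$, $x'$ and $\mu$.

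The displacement of $y$ is $\tau\,\Xi(\tau,z,x',\mu)$, where $\Xi$ is smooth. At $\tau=0$ we have $\Xi=\sum\mu_jF_2(x+b_j,y)$, which is a surjective linear function of $\mu$. As before, the implicit function theorem produces every small displacement for a fixed small $\tau$. The control $u=\dot x-F_1$ is continuous in $L^2$ with respect to the endpoints. The loops close up in $\R^n$, so they are contractible.
\end{proof}

As an example, consider two phase oscillators of which only the first is stimulated:
$$
\dot x=F_1(x,y)+u,\qquad \dot y=\omega(y)+k\sin(x-y),\qquad \max|\omega|<|k| .
$$
This falls under case (c), so Theorem \ref{A} and Theorem \ref{B}(i), (ii) hold for every $\ell$ and every $\rho>0$.

For $\ell=0$, the system $(\ast)$ is the four-dimensional equation of \cite{Nak}, written on the torus. Let $z_*$ be a zero of $F$ whose eigenvalues $\lambda_1,\lambda_2$ have real parts in $(-\rho,0)$. The eigenvalues at $(z_*,0)$ are $\lambda_i$ and $-\rho-\lambda_i$, so this point is a sink. It lies in $\B$ by (B1). Hence, from any initial phases and with any prescribed winding numbers of the two oscillators, an open set of costates brings the system to rest at $z_*$ with an exponentially decaying stimulus.

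\appendix

\section{The first variation with discounting}\label{appA}

For $u\in L^2([-T,0];\R^m)$ and a solution $\zeta$ of \eqref{sys}, put
$$
J=\int_{-T}^0e^{\rho s}\big(\tfrac12|u|^2+\ell(\zeta)\big)ds .
$$
This is a smooth function of $u$ and of either endpoint of $\zeta$. Let $q$ be any solution along $\zeta$ of the adjoint equation
$$
\dot q=-\rho q-\partial_z\Big(\big\langle q,F+\sum u_ig_i\big\rangle-\ell\Big).
$$
Differentiating $e^{\rho s}\langle q,\delta\zeta\rangle$ in $s$ and integrating, we get
\begin{equation}\label{var}
\delta J=\int_{-T}^0e^{\rho s}(u-g^Tq)\cdot\delta u\,ds+\langle q(0),\delta\zeta(0)\rangle-e^{-\rho T}\langle q(-T),\delta\zeta(-T)\rangle .
\end{equation}
If $u=g^Tq$, then $(\zeta,q)$ solves $(\ast)$.

For $w\in L_T$, let $a_T(w)$ be the value of $J$ on the orbit that leaves the zero section at time $-T$ and reaches $w$ at time $0$. By \eqref{var}, $da_T=q\,dz$ on $L_T$. So the $L_T$ form an isotopy of closed exact Lagrangian submanifolds. On each compact time interval, such an isotopy is induced by a compactly supported Hamiltonian.

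\begin{lemma}\label{PS}
The following functions satisfy the Palais--Smale condition.
\begin{itemize}
\item[(i)] The function $f_\lambda$ in the proof of Lemma \ref{ident}. Its critical points correspond to the solutions of $(\ast)$ on $[-T,0]$ from $L_\lambda$ to $L'$, with $u=0$ before time $-T$.
\item[(ii)] The function $J-\Psi(\zeta(0),\eta)$ with $\zeta(-T)\in\wt M$ fixed. Here $\Psi$ is smooth and differs from a nondegenerate quadratic form in $\eta$ by a function bounded in $C^1$. The critical points correspond to the solutions of $(\ast)$ with $q(0)=\partial_z\Psi$ and $\partial_\eta\Psi=0$.
\end{itemize}
In {\rm(ii)}, the condition also holds for sequences in which $\Psi$ varies in a segment of such functions with a common quadratic part.
\end{lemma}

\begin{proof}
In \eqref{var}, choose $q(-T)=\partial_zG_\lambda$ for (i), and $q(0)=\partial_z\Psi$ for (ii). The gradient in $u$ is then $u-g^Tq$ on $[-T,0]$. In (i) it equals $u$ before time $-T$, and the derivative in $z$ is $q(0)-\partial_z\Psi$. This identifies the critical points.

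Along a Palais--Smale sequence, $\xi$ and $\eta$ are bounded because the quadratic forms are nondegenerate. Then $u$ is bounded because the values are bounded. By Gronwall's inequality, the curves $(\zeta,q)$ stay in a compact set and are bounded in $W^{1,2}$. A subsequence of them converges uniformly, and the formula for the gradient shows that $u$ converges as well. All these bounds are uniform on a segment of functions $\Psi$.
\end{proof}

\section{A one-dimensional example}\label{appB}

We illustrate Theorem \ref{B}(iii) with a sink in $\B$ to which no minimizer tends. On a circle, take $F=0$, $g_1=\partial_z$ and an even potential $V=-\ell$, so that $\ddot z+\rho\dot z+V'(z)=0$.

Let $V$ have one steep hill, flanked by two shallow wells, and let $V=0$ on the remaining arc, which we call the plateau. If the hill and the wells are narrow enough, both unstable branches of the hilltop enter the plateau with a speed $v_0>0$. There they lose speed at the rate $\rho$ per unit length. Make the plateau slightly shorter than $v_0/\rho$. Each branch then crosses it with a small positive energy and is trapped in the opposite well.

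Now replace the plateau by a $C^1$-small ripple, with two equal maxima that enclose one minimum $z_*$, so that $V$ is a Morse function with three minima. The two branches of the hilltop behave as before. The unstable branches of each maximum of the ripple end in the two adjacent minima. Thus $\A$ consists of three arcs forming a topological circle, and removing the basin of $(z_*,0)$ leaves an arc. By Theorem \ref{B}(iii), we have $(z_*,0)\in\B$.

On the other hand, a minimizer of $S(z,\cdot)$ is an orbit in $\A$ \cite{MS}. By \eqref{energy}, the action of an orbit in $\A$ is $-H/\rho$, evaluated at time $0$. So a minimizer has the greatest energy among the points of $\A$ over $z$. Over every $z$, the unstable manifold of the hilltop has a point whose energy exceeds the height of the ripple. All minimizers therefore lie on that manifold, and none of them tends to $(z_*,0)$.

\end{document}
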